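# Little's Test of Missing Completely at Random with Many Patterns: Phase Transitions and a *U*-statistics-based Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotic distribution of Little's $d^2$ statistic is derived when the number of missingness patterns grows with the sample size $n$, for arbitrary pattern counts and without normality. Its $\chi^2$ calibration is shown to fail once the number $q$ of incomplete variables is of order $\log n$. For Clayton copula data with independently deleted entries, the limiting type I error is $\alpha$, then $1/2$, then $0$, as $q/\log n$ crosses two explicit thresholds. Beyond a third threshold the test has no power, however the missingness depends on the data. For heavy-tailed data with finite variance, the limiting type I error can be arbitrarily close to $1$. A $U$-statistic correction is then proposed. It agrees with Little's test in the classical setting, restores the level, and attains a sharp minimax bound on power. Finally, the detection thresholds of Little's test and of Aleksić's covariance test are shown to differ by a power of $n$.

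## 1 Introduction

Whether incomplete rows can be safely discarded depends on why the values are missing. The usual check of the missing completely at random (MCAR) assumption is the test of Little [14]. Its $\chi^2$ calibration is justified, even without normality, when the set of missingness patterns is fixed and each pattern is seen many times. But $q$ incomplete variables allow $2^q$ patterns, so rare patterns appear even for small $q$.

Simulations show that something then goes wrong, in both directions. Aleksić [2] found that Little's test rejects too often for Clayton copula data, with hardly any improvement up to $n=500$, and that it is less powerful than a test based on the covariance statistic $A_n$. Spohn et al. [17] also report inflated sizes. In higher dimensions, Aleksić [3] found sizes far below the nominal level, and remarked that the test becomes useless when each pattern has one row. To our knowledge, no distribution theory accounts for these findings. The recent theory in [7, 9] concerns other tests, and its guarantees need many rows in each pattern used.

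We provide such a theory for general pattern counts. Its consequences are easiest to state in the simulation design of [2]. Let the data have a Clayton copula, let each of $q$ variables be deleted independently with probability $\delta<1/2$, and let $q/\log n\to c$. Then, although MCAR holds,

$$
\mathbf P(\text{Little's level-}\alpha\text{ test rejects})\to
\begin{cases}
\alpha,&0<c<c_1,\\
1/2,&c_1<c<c_2,\\
0,&c>c_2,
\end{cases}
$$

where $c_1=-2/\log\{\delta(1-\delta)\}$, $c_2=1/h(\delta)$ and $h(t)=-t\log t-(1-t)\log(1-t)$. For $\delta=0.1$ and $n=500$, these thresholds correspond to about 5 and 19 variables.

The closest earlier results concern complete data. It is known that $F$ tests with many unbalanced groups are sensitive to kurtosis [8, 10, 11, 15], and that removing diagonal terms repairs such quadratic forms [1, 4, 12]. We borrow both ideas. For Little's test, each group observes different variables, and the likelihood estimator has no closed form and can contribute to the limit. The phase transitions come from the way deletion fills the patterns.

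This section continues with the necessary tools and notation. Section 2 derives the distribution of $d^2$, and Section 3 introduces the corrected test. Section 4 gives an exact identity for $d^2$. Section 5 applies these results to the design above.

### 1.1 *U*-statistics

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. Let $\zeta_1,\dots,\zeta_N$ be IID centered random vectors. The statistic $Q=N^{-1}\sum_{i\ne j}\zeta_i^T\zeta_j$ is a multiple of a degenerate $U$-statistic. It has mean zero and is uncorrelated with every square integrable function of a single $\zeta_i$. Moreover,

$$
\mathbf{Var}\,Q=2\left(1-\tfrac1N\right)\|\mathbf{Cov}\,\zeta_1\|^2,\qquad
\mathbf E|Q|^s\le C_s(\mathbf E|\zeta_1|^s)^2\quad(s\ge2).\tag{1}
$$

The second bound follows by applying Burkholder's inequality to both sums in $Q=2N^{-1}\sum_j\zeta_j^T\sum_{i<j}\zeta_i$.

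### 1.2 Framework for missing data

Let $(Y_i,R_i)$, $i=1,\dots,n$, be IID, where $Y_i\in\mathbb R^m$ and $R_i$ is its vector of response indicators. The dimension and the distribution may depend on $n$. MCAR means that $Y_i$ and $R_i$ are independent.

The *pattern* $r_i$ is the set of variables observed in row $i$, assumed nonempty. Pattern $r$ has $|r|$ variables, $n_r$ rows and sample mean $\bar Y_r$. There are $J$ distinct patterns in the sample, of which $J_2$ have $n_r\ge2$. Sums over $r$ run over the $J$ patterns.

For a matrix $\Psi$, let $\Psi_r$ be its principal submatrix on $r$, and let $\Psi^r$ be $\Psi_r^{-1}$ padded with zeros to size $m\times m$. Thus $\Psi^{r_i}Y_i$ involves only observed values. Other objects indexed by $r$ are padded in the same way when they are added.

Let $(\hat\mu,\hat\Sigma)$ solve the normal likelihood equations

$$
\sum_i\hat\Sigma^{r_i}(Y_i-\hat\mu)=0,\qquad
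\sum_i\hat\Sigma^{r_i}\{(Y_i-\hat\mu)(Y_i-\hat\mu)^T-\hat\Sigma\}\hat\Sigma^{r_i}=0.\tag{2}
$$

Little's statistic and its degrees of freedom are

$$
d^2=\sum_rn_r(\bar Y_r-\hat\mu)^T\hat\Sigma^r(\bar Y_r-\hat\mu),\qquad f=\sum_r|r|-m.
$$

Fix $\alpha\in(0,1/2)$ and put $z=\Phi^{-1}(1-\alpha)$. The test rejects when $d^2$ exceeds $\chi^2_{f,1-\alpha}=f+z\sqrt{2f}+O(1)$.

## 2 Little's statistic with many patterns

In Sections 2 and 3 we condition on the patterns. The rows are then independent, and identically distributed within each pattern. For a reference pair $(\mu,\Sigma)$ and a row $i$ with pattern $r$, put

$$
Z_i=\Sigma_r^{-1/2}(Y_i-\mu)_r,\qquad \nu_r=\mathbf EZ_i,\qquad \Gamma_r=\mathbf EZ_iZ_i^T-I.
$$

We write $Z_r$ for a generic such vector, and define

$$
\varepsilon=\max_r(|\nu_r|+\|\Gamma_r\|),\qquad
\lambda=\sum_r(n_r-1)|\nu_r|^2,\qquad
g=\sum_r|r|\left(1-\frac1{n_r}\right).
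$$

Let $K=K_n\ge\max(m,2)$. Call a sequence $x_n$ *negligible* if $K^Cx_n\to0$ for every $C$. We assume the following.

- **(A1)** The eigenvalues of $\Sigma$ lie in $[1/K,K]$, and $\mathbf E|Z_r|^8\le K$ for all $r$. Every pair of variables is observed together in at least $n/K$ rows.
- **(A2)** $\varepsilon$ is negligible, and $\big|\sum_rn_r\Sigma_r^{-1/2}\nu_r\big|+\big\|\sum_rn_r\Sigma_r^{-1/2}\Gamma_r\Sigma_r^{-1/2}\big\|\le K\sqrt n$.
- **(A3)** $1/J$ is negligible.

Under MCAR we take the true mean and covariance, and (A2) holds with $\varepsilon=0$. In general, (A2) describes local alternatives for which $(\mu,\Sigma)$ nearly solves the expectation of (2). We denote by **(A1′)** the version of (A1) in which the eighth moment is replaced by a moment of fixed order $s\in(2,4]$.

By translation we may take $\mu=0$. The constant $C$ may change from line to line, and $\xi\prec t$ or $\xi=O_\prec(t)$ means that $\xi=O_P(K^Ct)$ for some $C$.

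With $w_i=1/n_{r_i}$, we have $d^2=\hat U+\hat L$, where

$$
\hat U=\sum_r\frac1{n_r}\sum_{\substack{i\ne j\\ r_i=r_j=r}}(Y_i-\hat\mu)^T\hat\Sigma^r(Y_j-\hat\mu),\qquad
\hat L=\sum_iw_i(Y_i-\hat\mu)^T\hat\Sigma^{r_i}(Y_i-\hat\mu).
$$

We treat the estimator first, then $\hat U$, and then the whole statistic.

### 2.1 The likelihood equations

With rare patterns the likelihood need not have a maximum, so we work with roots of (2). Let $\Theta$ be the convex set of symmetric matrices with eigenvalues in $[K^{-2},K^2]$. Call a root *regular* if $\hat\Sigma\in\Theta$.

We need a maximal inequality. Let $\xi_j$ be independent random vectors. Let $\mathcal L_j(\Psi)$ be nonrandom linear maps into a space of dimension at most $K^C$, whose norms and Lipschitz constants on $\Theta$ are at most $K^C$. Then

$$
\sup_{\Psi\in\Theta}\Big|\sum_j\mathcal L_j(\Psi)\xi_j\Big|
\prec\sum_j|\mathbf E\xi_j|+\mathbf E\Big(\sum_j|\xi_j-\mathbf E\xi_j|^2\Big)^{1/2}.\tag{3}
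$$

To see this, center the $\xi_j$ and symmetrize with random signs. Given the $\xi_j$, each coordinate is a sub-Gaussian process whose increments have scale $K^C(\sum_j|\xi_j-\mathbf E\xi_j|^2)^{1/2}\|\Psi-\Psi'\|$. The set $\Theta$ has dimension at most $K^2$ and diameter at most $K^3$. Dudley's entropy bound and Markov's inequality give (3).

For $\Psi\in\Theta$ and symmetric $B$, define

$$
H_\Psi=\frac1n\sum_i\Psi^{r_i},\qquad \mathcal I_\Psi(B)=\frac1n\sum_i\Psi^{r_i}B\Psi^{r_i},
$$

$$
G_1(\Psi)=\frac1n\sum_i\Psi^{r_i}Y_i,\qquad
G_2(\Psi)=\frac1n\sum_i\Psi^{r_i}(Y_iY_i^T-\Sigma)\Psi^{r_i}.
$$

By (A1), $H_\Psi\succeq K^{-3}I$ and $\langle B,\mathcal I_\Psi B\rangle\ge K^{-4}n^{-1}\sum_i\|B_{r_i}\|^2\ge K^{-5}\|B\|^2$. As in Anderson [5], we write (2) as a fixed point equation. It is equivalent to $\hat\mu=u(\hat\Sigma)$ and $\hat\Sigma=F(\hat\Sigma)$, where

$$
u=u(\Psi)=H_\Psi^{-1}G_1(\Psi),\qquad F(\Psi)=\Sigma+\mathcal I_\Psi^{-1}\{G_2(\Psi)+G_3(\Psi)\},
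$$

$$
G_3(\Psi)=\frac1n\sum_i\Psi^{r_i}(uu^T-Y_iu^T-uY_i^T)\Psi^{r_i}.
$$

Put $\eta=n^{-1/2}+\varepsilon$, which is negligible. The map $\Psi\mapsto\Psi^r$ and its first two derivatives are bounded by $K^C$ on $\Theta$. Apply (3) with $\xi_i=Z_i$ and with $\xi_i=Z_iZ_i^T-I$. Uniformly on $\Theta$, the functions $G_1$, $G_2$ and their first derivatives are $O_\prec(\eta)$. The same holds for the coefficient of the terms of $G_3$ that are linear in $u$. Hence $|u|\prec\eta$ and $\|G_3\|\prec\eta|u|$.

It follows that $\sup_\Theta\|F-\Sigma\|\prec\eta$. With probability tending to one, $F$ maps $\Theta$ into itself, and Brouwer's theorem gives a regular root.

Take any regular root and put $\Delta=\hat\Sigma-\Sigma$. By (A2) and Chebyshev's inequality, $G_1(\Sigma)$ and $G_2(\Sigma)$ are $O_\prec(n^{-1/2})$. The derivative bounds give

$$
|\hat\mu|+\|\Delta\|\prec n^{-1/2}+\eta\|\Delta\|,
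$$

and the last term can be absorbed on the left. We substitute the result into $\hat\Sigma=F(\hat\Sigma)$ and use $\mathcal I_{\hat\Sigma}^{-1}-\mathcal I_\Sigma^{-1}=O(K^C\|\Delta\|)$. This gives (4) below.

Under MCAR and (A1′), we instead bound the last term of (3) for $G_2$ by $(\sum_i\mathbf E|\xi_i|^{s/2})^{2/s}$. Then $\sup_\Theta|u|\prec n^{-1/2}$ and $\sup_\Theta\|F-\Sigma\|\prec n^{2/s-1}$. We have shown the following.

**Lemma 1.** *Under (A1)–(A3), a regular root exists with probability tending to one, and all regular roots satisfy*

$$
|\hat\mu-\mu|+\|\Delta\|\prec n^{-1/2},\qquad
\Delta=\mathcal I_\Sigma^{-1}G_2(\Sigma)+O_\prec(\eta n^{-1/2}).\tag{4}
$$

*Under MCAR, (A1′) and (A3), existence still holds, with $|\hat\mu-\mu|\prec n^{-1/2}$ and $\|\Delta\|\prec n^{2/s-1}$.*

Unless stated otherwise, all statistics below use an arbitrary regular root.

### 2.2 Pairs of distinct rows

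Let $D_r=n_r^{-1}\sum_{i\ne j}(Y_i)_r(Y_j)_r^T$, with the sum over rows of pattern $r$. Then

$$
\hat U=\sum_r\langle\hat\Sigma^r,D_r\rangle
-2\hat\mu^T\sum_r(n_r-1)\hat\Sigma^r\bar Y_r
+\sum_r(n_r-1)\hat\mu^T\hat\Sigma^r\hat\mu.
$$

The last term is $O_\prec(1)$. Since $\sum_r(n_r-1)|\nu_r|\le\sqrt{n\lambda}$, inequality (3) bounds the sum in the middle term by $O_\prec(\sqrt{n\lambda}+\sqrt n)$.

For the first term, $D_r=0$ if $n_r=1$. Otherwise, with $\lambda_r=(n_r-1)|\nu_r|^2$,

$$
\|\mathbf ED_r\|\le K^C\lambda_r,\qquad \mathbf E\|D_r-\mathbf ED_r\|^2\le K^C(1+\lambda_r).
$$

These bounds use only second moments. By (3), the derivative of $\Psi\mapsto\sum_r\langle\Psi^r,D_r\rangle$ is uniformly $O_\prec(\lambda+\sqrt{J_2+\lambda})$. Writing $U=\sum_r\langle\Sigma^r,D_r\rangle$, we obtain

$$
\hat U-U\prec1+\sqrt\lambda+\|\Delta\|\big(\lambda+\sqrt{J_2+\lambda}\big).\tag{5}
$$

Let $Q_r$ be the statistic $Q$ of Section 1.1 formed from the vectors $Z_i-\nu_r$ of pattern $r$, and put $U^\circ=\sum_rQ_r$. Then

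$$
U=\lambda+U^\circ+2\sum_i(1-w_i)\nu_{r_i}^T(Z_i-\nu_{r_i}),
$$

and the last sum has variance $O(\lambda)$. Since $\lambda\le n\varepsilon^2$, equations (1), (4) and (5) show that, under (A1)–(A3),

$$
\hat U=\lambda+U^\circ+O_\prec(1+\sqrt\lambda),\qquad \mathbf{Var}\,U^\circ=2g\{1+O(\varepsilon)\}.\tag{6}
$$

### 2.3 The whole statistic

We expand $\hat L$ as a function of $(\hat\mu,\hat\Sigma)$ around $(0,\Sigma)$. Note that $\sum_iw_i=J$ and $\sum_iw_i^2\le J$. The second derivatives are $O_\prec(J)$, uniformly on $\{|u|\le1\}\times\Theta$. The two parts of the gradient are

$$
-2\sum_iw_i\Sigma^{r_i}Y_i,\qquad
-\sum_r\Sigma^r-\sum_iw_i\Sigma^{r_i}(Y_iY_i^T-\Sigma)\Sigma^{r_i}.
$$

Both sums over $i$ are $O_\prec(\sqrt J+\varepsilon J)$. By (4) and $J\le n$,

$$
\hat L=\sum_iw_i|Z_i|^2-\langle nG_2(\Sigma),B\rangle+O_\prec(1+\varepsilon\sqrt J),
\qquad B=\mathcal I_\Sigma^{-1}\Big(\frac1n\sum_r\Sigma^r\Big).
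$$

Define

$$
P_r=\Sigma_r^{-1/2}B_r\Sigma_r^{-1/2},\qquad M_r=n_r^{-1}I-P_r.
$$

Then $\|P_r\|\le K^CJ/n$. The definition of $B$ is the normal equation of a least squares problem:

$$
B\text{ minimizes }\sum_rn_r\|M_r\|^2\text{ over symmetric matrices.}\tag{7}
$$

Since $\langle nG_2(\Sigma),B\rangle=\sum_i\langle P_{r_i},Z_iZ_i^T-I\rangle$, adding (6) gives

$$
d^2=f+\lambda+\gamma+T+O_\prec(1+\sqrt\lambda+\varepsilon\sqrt J),
$$

where

$$
\gamma=\sum_rn_r\langle M_r,\Gamma_r\rangle,\qquad
T=U^\circ+\sum_i\big(Z_i^TM_{r_i}Z_i-\mathbf EZ_i^TM_{r_i}Z_i\big).
$$

The remainder is $o_P(\sqrt f+\lambda)$, because $f\ge J-m$ and $\sqrt\lambda\le J^{1/4}+\lambda J^{-1/4}$. The two parts of $T$ are uncorrelated, so

$$
v:=\mathbf{Var}\,T=2g\{1+O(\varepsilon)\}+\sum_rn_r\mathbf{Var}(Z_r^TM_rZ_r).\tag{8}
$$

It remains to prove asymptotic normality when $v/f$ stays away from zero. Call a pattern large if $n_r>n/\sqrt J$. There are at most $\sqrt J$ large patterns. Their terms $Q_r$ have total variance $O(m\sqrt J)=o(v)$ and can be dropped. What remains of $T$ is a sum of independent terms, one for each small pattern and one for each row of a large pattern.

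By (1) and (A1), the term of a small pattern has fourth moment at most $K^C\{1+(n_r\|M_r\|^2)^2\}$. For such a pattern,

$$
n_r\|M_r\|^2\le K^C(1+n_rJ^2/n^2)\le K^C\sqrt J.
$$

The term of a single row has fourth moment at most $K^C\|M_r\|^2$. Comparing with the zero matrix in (7) gives $\sum_rn_r\|M_r\|^2\le mJ$. The fourth moments therefore sum to at most $K^CJ^{3/2}=o(v^2)$, and Lyapunov's theorem applies. When $v/f\to0$, Chebyshev's inequality gives $T=o_P(\sqrt f)$. Passing to subsequences, we obtain the main distributional result.

**Theorem 1.** *Under (A1)–(A3),*

$$
d^2=f+\lambda+\gamma+T+o_P(\sqrt f+\lambda),
$$

*where $T$ has mean zero and the variance $v$ in (8). If $\liminf v/f>0$, then $T/\sqrt v\overset{D}{\to}\mathcal N(0,1)$. Under MCAR, $\lambda=\gamma=\varepsilon=0$ and*

$$
\mathbf P(d^2>\chi^2_{f,1-\alpha})=1-\Phi\big(z\sqrt{2f/v}\big)+o(1).\tag{9}
$$

*In particular, the size of Little's test tends to $\alpha$ if and only if $v/(2f)\to1$.*

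We record three evaluations of $v$ under MCAR.

For normal data, $\mathbf{Var}(Z_r^TM_rZ_r)=2\|M_r\|^2$. Comparing with the zero matrix in (7) gives

$$
v\le2g+2\sum_r|r|/n_r=2(f+m).\tag{10}
$$

For any data satisfying (A1), comparing with $\Sigma$ in (7) gives $\sum_rn_r\|M_r\|^2\le m(n-J)$. Since also $g\le m(n-J)$,

$$
v\le K^C(n-J).\tag{11}
$$

Finally, suppose that $J/n$ is negligible. The part of $T$ containing the $P_r$ has variance at most $K^CJ^2/n=o(f)$. In (9) we may then replace $v$ by

$$
\tilde v=\sum_r\Big(2|r|+\frac{\kappa_r}{n_r}\Big),\qquad
\kappa_r=\mathbf{Var}|Z_r|^2-2|r|.\tag{12}
$$

Here $\kappa_r$ is Mardia's excess kurtosis of the variables in $r$. Every summand of $\tilde v$ is nonnegative.

*Remark 1.* When $J/n$ is negligible, (12) gives a criterion that involves only the patterns. Among distributions satisfying (A1) with $\kappa_r=O(|r|^2)$, the size always tends to $\alpha$ if and only if

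$$
\sum_r|r|^2/n_r=o(f).
$$

For necessity, take the multivariate $t_{10}$ distribution, which has $\kappa_r=|r|(|r|+2)/3$. When $|r|\asymp m$, the criterion says that the *harmonic* mean of the pattern counts must be much larger than the number of variables.

## 3 A corrected test

The dependence on kurtosis and on the estimator both came from $\hat L$. We therefore replace $\hat L$ by $g$, and reject MCAR when

$$
d_*^2:=\hat U+g>\chi^2_{g-m,\,1-\alpha}.
$$

The degrees of freedom need not be an integer, and we do not reject if $g\le m$. Under a fixed MCAR distribution with finite variances and with consistent estimators, both $\hat L$ and $g$ converge to $\sum_r|r|$. In that classical setting, $d_*^2-d^2\to0$ in probability and $g-m\to f$.

Now suppose that $1/J_2$ is negligible, and note that $J_2/2\le g\le mJ_2$. By (1), $\sum_r\mathbf E|Q_r|^s\le C_sK^CJ_2=o(g^{s/2})$ for the available order $s>2$. Thus $U^\circ/\sqrt{2g}$ is asymptotically standard normal. Under (A1) and (A2), equation (6) gives

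$$
\hat U=\lambda+U^\circ+o_P(\sqrt g+\lambda).
$$

Under MCAR and (A1′), the same expansion with $\lambda=0$ follows from (5) and Lemma 1. This determines the limiting size and power.

We next show that this power cannot be improved in the minimax sense, using the method of random alternatives [13]. Fix $\rho>0$, put $t=\rho\sqrt{2/g}$ and take $\Sigma=I$. For each repeated pattern, draw independently $\nu_r\sim\mathcal N(0,tI/n_r)$, and let its rows have distribution $\mathcal N(\nu_r,(1-t/n_r)I)$. Let all other rows be standard normal.

Then $\lambda$ has mean $tg=\rho\sqrt{2g}$ and variance at most $4\rho^2$. For repeated patterns $\Gamma_r=\nu_r\nu_r^T-tI/n_r$, so

$$
\max_r|\nu_r|^2=O_P(tm\log g),\quad
\mathbf E\Big|\sum_rn_r\nu_r\Big|^2\le tmn,\quad
\mathbf E\Big\|\sum_rn_r\Gamma_r\Big\|^2=O(m).
$$

Hence, with probability tending to one, the alternative satisfies (A1) and (A2), with $K$ replaced by a fixed power of itself, and has $\lambda=(\rho+o(1))\sqrt{2g}$.

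Averaged over the $\nu_r$, the observed data are centered and normal. For each repeated pattern and each of its variables, the covariance matrix across rows has one eigenvalue $1+t(1-1/n_r)$ and $n_r-1$ eigenvalues $1-t/n_r$. Write all these eigenvalues as $1+x_j$. Then $\max_j|x_j|\to0$ and $\sum_jx_j^2=t^2g=2\rho^2$.

Under standard normal MCAR data, the log-likelihood ratio is

$$
\frac12\sum_j\Big\{\frac{x_j}{1+x_j}N_j^2-\log(1+x_j)\Big\}\overset D\to\mathcal N(-\rho^2/2,\rho^2),
$$

where the $N_j$ are independent standard normal variables. By the Neyman–Pearson lemma and Le Cam's third lemma, a test of asymptotic level $\alpha$ has average power at most $\Phi(\rho-z)+o(1)$. Some alternative in the high-probability set above must then obey the same bound. This proves the following theorem.

**Theorem 2.** *Suppose that $1/J_2$ is negligible.*

1. *Under MCAR and (A1′), the size of the corrected test tends to $\alpha$.*
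2. *Under (A1) and (A2), if $\lambda/\sqrt{2g}\to\rho\in[0,\infty]$, its power tends to $\Phi(\rho-z)$.*
3. *Let the patterns satisfy the last condition in (A1), and let $0<\rho<\infty$. For every test of asymptotic level $\alpha$ under standard normal MCAR data, there are alternatives as in part 2 against which its power is at most $\Phi(\rho-z)+o(1)$.*

*Remark 2.* Patterns seen once do not contribute to $\lambda$, and this is unavoidable. A single row from $\mathcal N(\nu,(1-x)I)$ with $\nu\sim\mathcal N(0,xI)$ is exactly standard normal.

## 4 A note on the special case of distinct patterns

When nearly all patterns are distinct, the behavior of $d^2$ has an algebraic explanation. Take the inner product of the second equation in (2) with $\hat\Sigma$. This gives the usual likelihood equation for a scale parameter,

$$
\sum_i(Y_i-\hat\mu)^T\hat\Sigma^{r_i}(Y_i-\hat\mu)=\sum_rn_r|r|.
$$

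The left side equals $d^2+W(\hat\Sigma)$, where

$$
W(\Psi)=\sum_i(Y_i-\bar Y_{r_i})^T\Psi^{r_i}(Y_i-\bar Y_{r_i})\ge0.
$$

Rearranging yields an identity that needs no assumptions.

**Theorem 3.** *For every data set and every root of (2) with $\hat\Sigma$ positive definite,*

$$
d^2=f+m+\sum_r(n_r-1)|r|-W(\hat\Sigma)\le f+m(n-J+1).\tag{13}
$$

*If all patterns are distinct, then $d^2=f+m$, whatever the observed values are.*

*Remark 3.* It follows that $d^2\le nm$. Multiplying $\hat\Sigma$ by $n/(n-1)$, as in [14], thus lowers $d^2$ by at most $m$ and affects none of our limits.

## 5 Asymptotic study of the simulation design

Following [2], let there be $p\ge1$ complete variables, denoted by $X$, and $q$ incomplete ones, so that $m=p+q$. Each entry of an incomplete variable is missing independently with probability $\delta\in(0,1/2)$. We let $q/\log n\to c\in(0,\infty)$.

Unless stated otherwise, the eigenvalue and moment bounds of (A1) are assumed for all subsets $r$, with $m\le K=n^{o(1)}$. The condition on pairs holds with probability tending to one, by Hoeffding's inequality. The conditional results above then give unconditional ones by bounded convergence.

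In terms of sample covariance matrices of $X$ and of the $q$ response indicators, the statistic of [2] is

$$
A_n=n\operatorname{tr}(S_X^{-1}S_{XR}S_R^{-1}S_{XR}^T).
$$

It is compared with the $\chi^2_{pq}$ distribution.

We first count patterns. Similar counts occur for random tries [16]. A given pattern with $k$ missing entries has expected count $\ell_k=n\delta^k(1-\delta)^{q-k}$. A binomial count $N$ with mean $\ell$ satisfies

$$
\mathbf P(N\ge1)\asymp\min(1,\ell),\qquad \mathbf P(N\ge2)\asymp\min(1,\ell^2),
$$

$$
\mathbf E(N-1)_+\asymp\min(\ell,\ell^2),\qquad \mathbf E(N^{-1};N\ge1)\le2\min(\ell^{-1},\ell).
$$

Define the strictly convex function

$$
\Lambda(s)=s+c\log\{\delta^s+(1-\delta)^s\}.
$$

By Stirling's formula, for $s_0<s_1$ the sum $\sum_k\binom qk\min(\ell_k^{s_0},\ell_k^{s_1})$ equals $n^{x+o(1)}$, where

$$
x=\max_{t\in[0,1]}\min_{s\in[s_0,s_1]}\big[ch(t)+s+cs\{t\log\delta+(1-t)\log(1-\delta)\}\big]=\min_{[s_0,s_1]}\Lambda.
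$$

The last equality is the minimax theorem, since the bracket is concave in $t$ and linear in $s$.

Each of $J$, $n-J$ and $J_2$ changes by at most one when a row is removed. The number of rows whose removal changes it is at most twice its value. By the Efron–Stein inequality, its variance is at most twice its mean. The same holds if only patterns from a prescribed family are counted. Put

$$
a=\min_{[0,1]}\Lambda>0,\qquad b=\min_{[1,2]}\Lambda.
$$

We obtain

$$
J=n^{a+o_P(1)},\qquad n-J=n^{b+o_P(1)},\qquad J_2=n^{\min(a,b)+o_P(1)}.\tag{14}
$$

If $b\le0$, the last two statements are upper bounds only. All three remain true if the pattern probabilities change by bounded factors.

Note that $\Lambda(1)=1$, $\Lambda'(0)=1-c/c_1$ and $\Lambda'(1)=1-c/c_2$. Hence $a<1=b$ for $c<c_2$, and $b<1=a$ for $c>c_2$. As $c$ grows, $b$ crosses $1/2$ and then $0$ at

$$
c_3=\min_{1<s\le2}\frac{s-1/2}{-\log\{\delta^s+(1-\delta)^s\}},\qquad
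c_4=\frac{2}{-\log\{\delta^2+(1-\delta)^2\}}.
$$

The formula for $c_4$ uses that $\{\delta^s+(1-\delta)^s\}^{1/s}$ decreases in $s$. Thus $c_1<c_2<c_3<c_4$.

### 5.1 Size behavior

Assume MCAR. The limit $1/2$ will arise under the following condition.

- **(H)** For some $c_0>0$ and all large $n$, $\kappa_r\ge c_0m^2$ whenever $|r|\ge m/2$.

Suppose that the coordinates $Y^{(1)},Y^{(2)},\dots$ are conditionally IID given a latent variable $V$, with a fixed distribution and finite eighth moments. Suppose also that $\mathbf{Var}(Y^{(1)}\mid V)$ is not constant, and let $\sigma_0^2$ be its mean. Then $\Sigma=\sigma_0^2I+\sigma_1^2\mathbf 1\mathbf 1^T$ for some $\sigma_1\ge0$, and (A1) holds with $K=O(m^4)$. Inverting $\Sigma_r$ gives

$$
\mathbf E(|Z_r|^2\mid V)=(|r|-1)\frac{\mathbf{Var}(Y^{(1)}\mid V)}{\sigma_0^2}+O_{L^2}(1).
$$

Taking the variance of this expression proves (H).

The Clayton distributions in [2] are of this kind. Their coordinates are $F_0^{-1}(V/(V+E_j))$, where $V,E_1,E_2,\dots$ are independent standard exponential variables and $F_0$ is the exponential or $\chi^2_4$ distribution function. The conditional variance is positive and tends to zero as $V\to0$, so it is not constant. Spherical $t$ distributions with more than eight degrees of freedom also qualify.

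**The case $c<c_1$.** Here $\Lambda'(0)>0$, so $\min_{[-1,1]}\Lambda<\Lambda(0)=a<1$. By Markov's inequality, $\sum_r1/n_r$ is smaller than $J$ by a power of $n$. Since $|\kappa_r|\le n^{o(1)}$, formula (12) gives $\tilde v/(2f)\to1$ in probability.

**The case $c_1<c<c_2$.** Again $a<1$, so (12) applies. Let $k_*$ be the least $k$ with $\ell_k\le1$. Then $k_*/q\to t_*$, where

$$
-c\{t_*\log\delta+(1-t_*)\log(1-\delta)\}=1.
$$

The range of $c$ means precisely that $\delta<t_*<1/2$. Since $t_*<1/2$, the numbers $\binom qk$ decrease geometrically as $k$ goes down from $k_*$. Since $t_*>\delta$, the numbers $\binom qk\ell_k$ decrease geometrically as $k$ goes up from $k_*$. Also $\ell_{k_*}\asymp1$. Therefore

$$
\mathbf EJ=O(N_*),\qquad N_*=\binom q{k_*}\ell_{k_*}\to\infty.
$$

Let $S$ count the patterns that have $k_*$ missing entries and occur exactly once. Its mean is at least $N_*/e$. Its variance is $O(N_*)$, since $S$ is the difference of the counts $J$ and $J_2$ restricted to these patterns. Under (H),

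$$
\tilde v/f\ge c_0mS/J\to\infty\quad\text{in probability.}\tag{15}
$$

**The case $c>c_2$.** Now $b<1$. By (11) and (14), $v/f\to0$ in probability.

**Heavy tails.** Let $Y_i=\sqrt{V_i}\,N_i$ have the spherical $t$ distribution with $2\beta$ degrees of freedom, where $1<\beta<2$. Here $N_i$ is standard normal and $\mathbf EV_i=1$, so $\Sigma=I$. Condition (A1′) holds for every $s\in(2,2\beta)$. Suppose that $\beta/2<b<1$.

By Lemma 1 and $W(I)\prec n-J$,

$$
W(\hat\Sigma)-W(I)=O_P(n^{b+2/s-1+o(1)}).
$$

For $s$ near $2\beta$ the exponent is below $b/\beta$, because $(1-b)(1-1/\beta)>0$. With $e_i=(1-w_i)|(N_i)_{r_i}|^2$,

$$
W(I)-\sum_r(n_r-1)|r|=\sum_ie_i(V_i-1)+\sum_i\{e_i-(1-w_i)|r_i|\}-U.
$$

The last two terms are $O_\prec(\sqrt{n-J})$. Put $\sigma_n=(\sum_ie_i^\beta)^{1/\beta}$. At least $n-J$ rows have $w_i\le1/2$, so $\sigma_n\ge n^{b/\beta+o_P(1)}$, while $\max_ie_i\le n^{o_P(1)}$. Since $b/\beta>1/2$, we have $\sqrt f=o_P(\sigma_n)$, and (13) gives

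$$
\frac{d^2-\chi^2_{f,1-\alpha}}{\sigma_n}=-\frac1{\sigma_n}\sum_ie_i(V_i-1)+o_P(1).
$$

The tail of $V_i$ is asymptotic to a multiple of $x^{-\beta}$. Hence $\log\mathbf Ee^{\mathrm it(V_i-1)}\sim C_\beta(-\mathrm it)^\beta$ as $t\to0$, with $C_\beta>0$. Conditioning on the $e_i$ shows that $\sigma_n^{-1}\sum_ie_i(V_i-1)$ converges to a centered, spectrally positive $\beta$-stable law. Such a law is continuous and gives mass $1/\beta$ to the negative half-line [18]. The rejection probability therefore tends to $1/\beta$.

**The other two tests.** For $c<c_4$, equation (14) and Theorem 2 apply to $d_*^2$. For $A_n$, under (A1), let $\tilde X_i$ and $\tilde R_i$ be the vectors standardized to mean zero and identity covariance. Chebyshev's inequality for the sample means and covariances gives

$$
A_n=\Big|n^{-1/2}\sum_i\tilde X_i\otimes\tilde R_i\Big|^2+O_P(n^{-1/2+o(1)}).
$$

For standardized IID vectors $\xi_i\in\mathbb R^k$, the error of the normal approximation on convex sets is at most $400k^{1/4}\mathbf E|\xi_1|^3/\sqrt n$ [6]. Here it tends to zero. The $\chi^2_{pq}$ densities are uniformly bounded, so the size of the $A_n$ test tends to $\alpha$.

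Together with (9), these calculations prove the following theorem.

**Theorem 4.** *In the above design, under MCAR, the following hold.*

1. *The size of Little's test tends to $\alpha$ if $c<c_1$, to $1/2$ if $c_1<c<c_2$ and (H) holds, and to $0$ if $c>c_2$. The size of the $A_n$ test tends to $\alpha$ for every $c$.*
2. *For spherical $t$ data with $2\beta\in(2,4)$ degrees of freedom, the size of Little's test tends to $1/\beta$ on the nonempty interval of $c$ where $\beta/2<b<1$.*
3. *In both settings, the size of the corrected test tends to $\alpha$ for every $c<c_4$.*

For example, the limit in part 2 is $2/3$ for $t_3$ data, whatever the nominal level is.

One might hope to avoid the failure when very few values are missing. Let now $\delta=\omega/q$ for a fixed $\omega>0$, so that a fraction of about $e^{-\omega}$ of the rows is complete. Suppose that $q\ge\log n$ and $K\le(\log n)^A$ for some $A$.

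Then $k_*\sim\log n/\log q$, so $k_*\to\infty$ and $k_*=o(q)$. Both geometric decays used above still hold. Since $\ell_{k_*-1}>1$,

$$
N_*\gtrsim\frac1{k_*}\binom q{k_*-1},\qquad
\mathbf EJ\lesssim\binom q{k_*-1}+N_*\lesssim k_*N_*.
$$

The first bound shows that $N_*$ exceeds every fixed power of $K$. Also $N_*\le n\omega^{k_*}/k_*!\le n^{1-1/A+o(1)}$. The mean and variance bounds for $S$ are unchanged, so both $1/J$ and $J/n$ are negligible in probability. Finally, (15) still holds because $m/k_*\to\infty$. We have thus proved the next result.

**Theorem 5.** *Let $\delta=\omega/q$ with any fixed $\omega>0$, and let $\log n\le q\le K\le(\log n)^A$. Under MCAR and (H), the size of Little's test tends to $1/2$.*

### 5.2 Power comparison

Return to a fixed $\delta$. If $c>c_3$, then $b<1/2$. By (14), $m(n-J+1)=o_P(\sqrt n)$, while $f\ge n(1-o_P(1))$. The upper bound in (13) then lies below the critical value. This argument uses only the distribution of the response indicators.

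For a finer comparison we use the *MAR 1 to $x$* mechanism from [2], with the population median as its threshold. The data are standard normal. Given the data, each incomplete entry is missing independently with probability

$$
\delta\{1+\theta\operatorname{sgn}X^{(1)}\},\qquad \theta=n^{-\tau},\quad\tau>0.\tag{16}
$$

Pattern probabilities change by factors $1+O(q\theta)$, so (14) holds. By Bayes' formula, the density of a row with pattern $r$ and $k$ missing entries is the standard normal density multiplied by $1+\vartheta_r\operatorname{sgn}x^{(1)}$, where

$$
\vartheta_r=\theta\,\frac{k-q\delta}{1-\delta}+O(q^2\theta^2).
$$

Even functions of the row therefore keep their null distribution. With $(\mu,\Sigma)=(0,I)$, this gives $\Gamma_r=0$ and $\gamma=0$. As in (10), it also gives $v\le2f(1+o(1))$.

Further, $|\nu_r|^2=2\vartheta_r^2/\pi$, so $\varepsilon=O(q\theta)$. The only nonzero coordinate of $\sum_rn_r\nu_r$ is $\sum_i\mathbf E(X_i^{(1)}\mid R_i)=O_P(\sqrt n)$. Thus (A2) holds with probability tending to one.

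Clearly $\lambda=O(q^2\theta^2(n-J))$. For a lower bound, keep only patterns with $|k-q\delta|\ge1$, for which $|\vartheta_r|\ge\theta/2$ when $n$ is large. This removes at most two values of $k$. It does not change the exponent of $n-J$, since the expected contributions of adjacent values differ by a factor $n^{o(1)}$. Hence

$$
\lambda=n^{b-2\tau+o_P(1)},
$$

again as an upper bound only if $b\le0$. Theorem 1 compares $\lambda$ with $\sqrt f=n^{a/2+o_P(1)}$. Theorem 2 compares it with $\sqrt g=n^{\min(a,b)/2+o_P(1)}$.

Finally, $A_n/n$ is the sum of the squared sample canonical correlations. It is therefore at least the squared sample correlation of $X^{(1)}$ with one response indicator. For $\tau<1/2$ this is of order $\theta^2$, while the critical value of $A_n$ is $n^{o(1)}$. These comparisons give our last theorem.

**Theorem 6.** *Under the alternative (16), the following hold.*

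1. *The power of Little's test tends to $1$ if $\tau<b/2-a/4$, and is at most $\alpha+o(1)$ if $\tau>b/2-a/4$.*
2. *For $c<c_4$, the same holds for the corrected test with the threshold $b/2-\min(a,b)/4$.*
3. *The power of the $A_n$ test tends to $1$ for every $\tau<1/2$.*

*Moreover, if $c>c_3$, the probability that Little's test rejects tends to zero under every joint distribution in which the $q$ response indicators are independent with mean $1-\delta$. This holds whatever their dependence on the data, and for every positive definite root of (2).*

Since $b/2-a/4<1/2$ for all $c>0$, the advantage of $A_n$ observed in [2] grows to a power of $n$. Since $b/2-a/4>0$ exactly when $c<c_3$, part 1 also shows that Little's test keeps some power up to $c_3$.

## 6 Concluding remarks

We derived the distribution of Little's statistic when the number of patterns diverges. The single variance formula (8) produces both kinds of size distortion reported in simulations. Rare patterns let kurtosis inflate the size. When almost all patterns are distinct, the likelihood equations remove most of the variability of $d^2$, and eventually all of its power. In the setting of Remark 1, the pattern counts alone indicate whether the usual calibration can be trusted.

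Deleting the diagonal terms and adjusting the degrees of freedom restores the level under moments of any order above two. The resulting test is minimax against local differences between pattern means. Against the structured mechanism (16), $A_n$ is much more powerful, so the two tests are complementary.

The results have limits. Apart from Theorem 3, they are asymptotic and require the dimension to be subpolynomial in the number of patterns. The corrected test needs many repeated patterns. The approach to $1/2$ is slow in low dimensions, because $\tilde v/f$ is only of order $m$ in the examples of Section 5.1. We have not run simulations, and we do not claim numerical accuracy at the sample sizes used in [2].
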